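# A Short Proof and a Correction of the Equilibrium Conditions for Reputation-based Crowdsourcing Protocols

Claude

*Autonomous unpublished manuscript*

*Abstract*—A crowdsourcing website that pays workers in advance can discourage free-riding by suspending those whose reputation falls too low. Zhang and van der Schaar proposed such a protocol and stated that it is an equilibrium exactly when its social threshold is large enough and its highest reputation is small enough. In this paper, we reduce all the incentive constraints of their model to one explicit inequality, for any discount factor in (0,1) and any report error probability in (0,1/2). The proof uses one three-term recurrence and one induction. The equilibrium theorem follows immediately, provided that the bound on each design parameter may depend on the other one. This proviso cannot be removed: bounds independent of both parameters, as in the printed statement, exist only when no norm is sustainable. We also obtain the conditions for the existence of a sustainable protocol in closed form.

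## I. Introduction

On a crowdsourcing website, requesters pay workers for small tasks without observing the effort spent on them. If payment comes first, a worker is tempted to keep the money and skip the work. The website can counter this by recording the requesters' reports and making access to future tasks depend on that record. Since reports are sometimes wrong, the designer would like to be lenient, and needs to know how much leniency is compatible with effort.

Zhang and van der Schaar [1] study this question using social norms in the sense of Kandori [2]. In their protocol, a worker's reputation moves up or down by one step after each task and is capped at $K$. A negative report at the social threshold $h$ isolates the worker for $h$ periods. Their central result [1, Theorem 2] characterizes equilibrium by a lower bound on $h$ and an upper bound on $K$. A companion result [1, Theorem 3] describes when some protocol is an equilibrium.

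Related models have simpler dynamics. In the basic scheme of Zhang, Park and van der Schaar [3], one negative report sends an agent to the lowest reputation. Qazi [4] computes the binding constraint in closed form for a ladder with the same reset rule, and Lu et al. [5] characterize sustainability for binary ratings in contests. Dellarocas [6] quantifies the efficiency lost through noisy ratings. The additional difficulty in [1] is that reputations fall gradually, so the utility at each reputation depends on both of its neighbors.

The argument in [1] has three stages. It establishes three properties of the marginal utilities [1, Proposition 3], deduces that the incentive is weakest at reputation $K$, and then examines how incentives change with $h$ and with $K$. The details are deferred to a separate appendix that we have not been able to consult, so our comparison is with the argument described in the body of [1]. We know of no other proof.

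Our simplification is to count reputations downward from the top. After an affine rescaling, the utilities of *every* norm then form an initial segment of *one* sequence, which depends on neither $h$ nor $K$. The fact that this sequence has increasing increments settles all three stages. The observation that the top reputation is the bottleneck belongs to [1]. Solving a difference equation from a reflecting boundary is a classical technique for random walks [7, Ch. XIV].

In summary, for a discount factor $0<\delta<1$ and an error probability $0<\alpha<1/2$, we establish the following:

(1) A norm is sustainable if and only if one explicit inequality holds (Proposition 1). The proof uses no result of [1] or of any other paper.

(2) The equilibrium conditions of [1, Theorem 2] hold with computable thresholds, where the threshold for $h$ depends on $K$ and the threshold for $K$ depends on $h$ (Theorem 1). The printed statement omits this dependence. Read literally, it is false whenever a sustainable norm exists (Proposition 2).

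(3) The existence conditions of [1, Theorem 3] hold with closed-form thresholds, and the lower threshold on the error probability is zero (Theorem 2).

Section II recalls the model, and Section III proves the two theorems. Section IV shows why the correction is needed. Section V gives examples, and Section VI concludes. The Appendix covers $\delta=0$, $\alpha=0$ and $\alpha\ge 1/2$.

## II. System Model

### A. Stage game

We use the model of [1]. In each period, an active worker takes one task of price $p$ and receives $\lambda p$ in advance. The worker then chooses high effort, at cost $c>0$, or low effort, at no cost. The sharing ratio satisfies $c/p\le\lambda\le1$, so high effort yields the one-period utility

$$u=\lambda p-c\ge0 .$$

The requester's report is positive with probability $1-\alpha$ after high effort, and with probability $\alpha$ after low effort. Workers discount the future by $\delta$. Outside the Appendix, we assume $0<\delta<1$ and $0<\alpha<1/2$.

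### B. Social norms

A social norm is specified by a pair of integers $(h,K)$ with $1\le h\le K$. Reputations $\theta$ lie in $\{0,\dots,K\}$.

A worker with $\theta<h$ is *isolated*: the worker earns nothing and moves to $\theta+1$. A worker with $\theta\ge h$ is *active* and is asked to exert high effort. A positive report moves an active worker to $\theta^+$ and a negative report to $\theta^-$, where

$$\theta^+=\min\{\theta+1,K\},\qquad \theta^-=\begin{cases}\theta-1,&\theta>h,\\ 0,&\theta=h.\end{cases}$$

We call $m=K-h$ the length of the *warning window*.

### C. Utilities

Let $v(\theta)$ be the expected discounted utility of a worker who starts at $\theta$ and always complies. Conditioning on the first report gives

$$v(\theta)=u+\delta\big[(1-\alpha)v(\theta^+)+\alpha v(\theta^-)\big],\qquad h\le\theta\le K. \tag{1}$$

A worker at reputation 0 reaches $h$ after $h$ unpaid periods, so

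$$v(0)=\delta^h v(h). \tag{2}$$

## III. Design of Sustainable Protocols

### A. Defining sustainable protocols

A single period of low effort saves $c$ and shifts probability $1-2\alpha$ from $\theta^+$ to $\theta^-$. Equilibrium is defined in [1] by requiring that no such deviation be profitable; see [1, Definition 1 and (9)].

**Definition 1 (Sustainability).** Given $\lambda$, the norm $(h,K)$ is an equilibrium, or *sustainable*, if

$$\delta(1-2\alpha)\big[v(\theta^+)-v(\theta^-)\big]\ge c\qquad\text{for all } h\le\theta\le K. \tag{3}$$

In that case the protocol $(h,K,\lambda)$ is also called sustainable.

### B. Reduction to one inequality

Define a sequence, depending only on $\delta$ and $\alpha$, by

$$x_{-1}=x_0=1,\qquad x_j=\delta\big[(1-\alpha)x_{j-1}+\alpha x_{j+1}\big]\quad(j\ge0). \tag{4}$$

Since $\delta\alpha>0$, two consecutive terms determine the next one. In terms of the increments $d_j=x_j-x_{j-1}$, the recurrence reads

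$$d_{j+1}=\frac{1-\alpha}{\alpha}\,d_j+\frac{1-\delta}{\delta\alpha}\,x_j .$$

As $(1-\alpha)/\alpha>1$, the inequalities $d_j\ge0$ and $x_j\ge1$ imply $d_{j+1}>d_j$ and $x_{j+1}>x_j$. By induction,

$$0=d_0<d_1<d_2<\cdots,\qquad d_1=\frac{1-\delta}{\delta\alpha}. \tag{5}$$

For integers $m\ge0$ and $h\ge1$, put

$$F(m,h)=x_m+\frac{d_{m+1}}{1-\delta^h},\qquad B=\frac{(1-2\alpha)u}{\alpha c}. \tag{6}$$

**Proposition 1.** The norm $(h,K)$ is sustainable if and only if $F(K-h,h)\le B$.

*Proof*: Let $m=K-h$ and $A=u/(1-\delta)$. List the utilities from the top down, repeating the first and ending with $v(0)$:

$$(y_{-1},y_0,y_1,\dots,y_m,y_{m+1})=\big(v(K),\,v(K),\,v(K-1),\,\dots,\,v(h),\,v(0)\big).$$

For $\theta=K-j$ with $0\le j\le m$, we then have $v(\theta)=y_j$, $v(\theta^+)=y_{j-1}$ and $v(\theta^-)=y_{j+1}$.

By (1), the numbers $A-y_j$ satisfy the recurrence in (4) for $0\le j\le m$, and the first two of them are equal. Hence, with $w=A-y_0$,

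$$y_j=A-wx_j,\qquad -1\le j\le m+1 .$$

Substituting this into (2) gives $(1-\delta^h)A=w(x_{m+1}-\delta^hx_m)$, that is, $w=A/F(m,h)\ge0$.

The bracket in (3) at $\theta=K-j$ is therefore $y_{j-1}-y_{j+1}=w(d_j+d_{j+1})$. By (5), it is smallest at $j=0$, where it equals $wd_1=u/(\delta\alpha F(m,h))$. Thus (3) holds if and only if $(1-2\alpha)u/(\alpha F(m,h))\ge c$. ∎

The quantity $F$ measures the leniency of the norm and involves neither the price nor the cost. The quantity $B$ is the greatest leniency that the website can afford, and it does not involve the norm.

### C. Equilibrium and existence conditions

Both theorems can now be read from (6).

**Theorem 1 (Equilibrium Conditions).** Fix $p$, $c$, $\lambda$, $0<\delta<1$ and $0<\alpha<1/2$. There are integers $\bar h(K)$ and $\bar K(h)$, which also depend on these fixed parameters, such that for all $1\le h\le K$ the following are equivalent:

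(a) The norm $(h,K)$ is sustainable.

(b) The social threshold satisfies $h>\bar h(K)$.

(c) The highest reputation satisfies $K<\bar K(h)$.

*Proof*: By (5) and (6), $F(m,h)$ is decreasing in $h$, and is increasing and unbounded in $m$. So $F(K-h,h)$ decreases in $h$ for fixed $K$, and increases without bound in $K$ for fixed $h$. Let $\bar h(K)$ be the largest $h\in\{1,\dots,K\}$ with $F(K-h,h)>B$, or 0 if there is none. Let $\bar K(h)$ be the smallest $K\ge h$ with $F(K-h,h)>B$. Proposition 1 gives both equivalences. ∎

In particular, if $(h_0,K_0)$ is sustainable, then so is every norm with $h\ge h_0$ and $K\le K_0$. This is the design rule that [1] draws from its Theorem 2.

**Theorem 2 (Existence of Sustainable Protocols).** Let $r=c/p\in(0,1]$, $0<\delta<1$ and $0<\alpha<1/2$. A sustainable protocol exists if and only if

$$r(1-\alpha\delta)<\delta(1-2\alpha). \tag{7}$$

Each of the following three conditions is equivalent to (7):

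$$r<\frac{\delta(1-2\alpha)}{1-\alpha\delta},\qquad \delta>\frac{r}{1-2\alpha+\alpha r},\qquad \alpha<\frac{\delta-r}{\delta(2-r)} .$$

*Proof*: Since $B$ increases with $\lambda$ and $F$ does not depend on it, we may take $\lambda=1$. We have $F(m,h)>x_{m+1}\ge x_1$ for all $m$ and $h$, while $F(0,h)\to x_1$ as $h\to\infty$. By Proposition 1, a sustainable norm exists if and only if $x_1<B$, that is,

$$1+\frac{1-\delta}{\delta\alpha}<\frac{(1-2\alpha)(1-r)}{\alpha r}.$$

Multiplying by $\delta\alpha r$ and collecting the terms in $r$ gives (7). Solving (7) for $r$, $\delta$ and $\alpha$ gives the three conditions. ∎

The statement in [1, Theorem 3] also includes a lower threshold on $\alpha$. Theorem 2 shows that this threshold is zero. Very accurate reports do destroy any *fixed* norm with $K>h$: in that case $F>d_2>d_1^2$, which grows like $\alpha^{-2}$ as $\alpha\to0$, whereas $B=O(\alpha^{-1})$. Existence is unaffected, because the designer may choose $K=h$.

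## IV. Dependence of the Thresholds on the Norm

In [1, Theorem 2], the two thresholds are written as constants determined by $(p,c,\delta,\alpha)$ alone, with $\lambda=1$. We now show that this reading holds only vacuously.

**Proposition 2.** Fix the parameters as in Theorem 1. The following are equivalent:

(a) There are constants $\bar h$ and $\bar K$, possibly infinite, such that the sustainable norms are exactly those with $h>\bar h$ and $K<\bar K$.

(b) No norm is sustainable.

*Proof*: If (b) holds, take $\bar K=1$. Conversely, suppose that (a) holds and that $(h,K)$ is sustainable. For every integer $t\ge0$ we have $F(K-h,h+t)\le F(K-h,h)$, so $(h+t,K+t)$ is sustainable. Hence $\bar K=\infty$. Since $h>\bar h$, statement (a) makes $(h,K')$ sustainable for every $K'\ge h$. This contradicts Theorem 1. ∎

The quantity that does have an upper bound independent of the norm is the warning window. For each admissible window, the threshold on $h$ has a closed form.

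**Corollary 1.** Fix the parameters as in Theorem 1, and let $\bar m$ be the smallest $m\ge0$ with $x_{m+1}\ge B$. A norm with $m=K-h$ is sustainable if and only if

$$m<\bar m\qquad\text{and}\qquad h\ge\frac{1}{\ln(1/\delta)}\,\ln\frac{B-x_m}{B-x_{m+1}} .$$

*Proof*: By (5), $\bar m$ is finite, and $m<\bar m$ is equivalent to $x_{m+1}<B$. This condition is necessary because $F(m,h)>x_{m+1}$. When it holds, $F(m,h)\le B$ rearranges to $\delta^h(B-x_m)\le B-x_{m+1}$, with both sides positive. Taking logarithms finishes the proof. ∎

## V. Illustrative Results

We take $p=5$, $\delta=0.8$ and $\alpha=0.05$, values that appear in the experiments of [1], and set $\lambda=1$. Then $(x_0,x_1,x_2,x_3)=(1,6,131,3161)$.

### A. A counterexample to constant thresholds

Let $c=1$, so that $B=72$. Table 1 lists the three norms with $K\le2$.

Table 1. The norms with $K\le 2$ when $c=1$

| $(h,K)$ | $F(K-h,h)$ | Sustainable |
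|---|---|---|
| $(1,1)$ | $26$ | yes |
| $(2,2)$ | $134/9$ | yes |
| $(1,2)$ | $631$ | no |

Any constant thresholds that admit the first two norms also admit the third. The literal statement therefore fails even when the designer is restricted to $K\le2$.

The last row can be checked without Proposition 1. The solution of (1) and (2) is

$$\big(v(0),v(1),v(2)\big)=\tfrac{1}{631}\,(10000,\ 12500,\ 12600),$$

so the left side of (3) at $\theta=2$ equals $72/631<1$.

### B. A nonempty warning window

Let $c=1/4$, so that $B=342$ and $\bar m=2$. By Corollary 1, every norm with $K=h$ is sustainable, and no norm with $K\ge h+2$ is. A norm with $K=h+1$ is sustainable exactly when $0.8^h\le211/336$, that is, when $h\ge3$. The website can thus offer one warning, provided that isolation lasts at least three periods.

## VI. Conclusion

In this paper, we showed that for $0<\delta<1$ and $0<\alpha<1/2$, one increasing convex sequence governs the incentives under all the norms of Zhang and van der Schaar. It reduces sustainability to the inequality $F(K-h,h)\le B$. Their equilibrium theorem follows, with the necessary correction that each threshold depends on the other design parameter. Their existence theorem follows as well, with explicit thresholds.

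## Appendix: The Remaining Parameter Values

We check that Theorem 1, the existence criterion (7) and Proposition 2 remain valid for all $0\le\delta<1$ and $0\le\alpha\le1$.

*The cases $\delta=0$ and $\alpha\ge1/2$.* If $\delta=0$, then (3) fails because $c>0$. If $\delta>0$ and $\alpha\ge1/2$, the recurrence still gives $d_j>0$ for $j\ge1$. The computation in the proof of Proposition 1 then shows that the bracket in (3) is nonnegative, so the left side of (3) is at most zero. In both cases no norm is sustainable and (7) is false. Theorem 1 holds with $\bar h(K)=K$ and $\bar K(h)=h$, and both statements of Proposition 2 are true.

*The case $\alpha=0$, $\delta>0$.* A compliant active worker is never isolated, so $v(\theta)=u/(1-\delta)$ for all $\theta\ge h$. If $K>h$, the bracket in (3) vanishes at $\theta=K$. Together with (2), this shows that a norm is sustainable if and only if

$$K=h\qquad\text{and}\qquad \delta u(1-\delta^h)\ge c(1-\delta).$$

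For fixed $K$, the set of sustainable $h$ is thus empty or $\{K\}$. For fixed $h$, the set of sustainable $K$ is empty or $\{h\}$. This gives Theorem 1. Sustainability is preserved by $(h,K)\mapsto(h+t,K+t)$, so the argument for Proposition 2 applies. Finally, some protocol is sustainable if and only if $\delta(p-c)>c(1-\delta)$. This is $r<\delta$, which is (7) at $\alpha=0$.
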